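# The Finite Stationary Points of the 2-2-1 XOR Network: A Proof with First Derivatives Only

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the 2-2-1 network with sigmoid transfer functions, trained on the XOR patterns with desired outputs 0.1 and 0.9. Sprinkhuizen-Kuyper and Boers showed that, for the quadratic and the cross-entropy error, a stationary point with finite weights either represents all patterns exactly or is a saddle point. Their proof locates the stationary points and examines Taylor coefficients up to order four. We give a short, self-contained proof that needs neither step. Near a local extreme, all weights that give the same four outputs must again be stationary. Three explicit changes of the weights show that this is impossible unless the outputs are the desired ones.

## 1 Introduction

The XOR problem is the classical small test for a learning algorithm, and the network with two hidden units is its classical solution. When gradient descent stalls on this problem, one would like to know whether it has reached a local minimum or is merely close to a saddle point. Second derivatives do not settle the matter, because the Hessian is singular at the points concerned.

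Lisboa and Perantonis [4] determined the stationary points for the cross-entropy error. Starting from their results, Hamey [1, 2] proved that no local minima other than the absolute ones occur for finite weights. Independently, Sprinkhuizen-Kuyper and Boers [6] proved for both the quadratic and the cross-entropy error that *every stationary point with finite weights is a saddle point or an absolute minimum at which all patterns are represented exactly*. Their proof uses four theorems from an earlier report, one of which lists the nine solutions of a transcendental system. After treating vanishing output weights separately, it divides the other stationary points into eight subcases. Derivatives of orders two, three and four are needed.

In this paper we prove the same theorem from the gradient alone. We move the weights in such a way that the four outputs stay *exactly* the same. If the starting point were a local extreme, the gradient would stay zero during a small move of this kind. We show that it does not. Minima and maxima are excluded together, for both error functions, and no stationary point has to be computed.

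Moving at constant error is a known idea. Hamey's analysis [2], the closest in spirit for this network, considers trajectories along which a supposed minimum can be left. (Our account of his work rests on the abstract of [2] and on the description of [1] in [6].) Laurent and von Brecht [3] apply first order conditions at neighbouring local minima with the same output in order to treat deep linear networks; our theorem 3.1 is this device. Petzka and Sminchisescu [5] study escape along non-increasing paths in sigmoid networks. Equation (2.4) and the conclusion $bc=0$ below correspond to equations (4.1)–(4.5) of [6], a paper that in turn draws on [4]; we derive them again. What we add is the use of theorem 2.1(ii) together with the moves of section 4, which replace both the classification and the Taylor expansions. No result from the references is used in the proof.

## 2 The 2-2-1 XOR network

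The four patterns have inputs $(X_1,X_2)=(i,j)$ with $i,j\in\{0,1\}$, and desired outputs
$$t_{00}=t_{11}=0.1,\qquad t_{01}=t_{10}=0.9 .$$
All units have the transfer function $f(x)=1/(1+e^{-x})$.

Hidden unit $k\in\{1,2\}$ has the weights $\mathbf w_k=(w_{0k},w_{1k},w_{2k})$, where $w_{0k}$ is its bias and $w_{1k},w_{2k}$ are its *input weights*. It is connected to the output unit with weight $v_k$, and the output unit has bias $u$. A point with finite weights is a point $\theta=(u,v_1,v_2,\mathbf w_1,\mathbf w_2)$ of $\mathbb R^9$. For pattern $(i,j)$ the output unit receives
$$A_{ij}=u+\sum_{k=1}^{2}v_k\,f(w_{0k}+i\,w_{1k}+j\,w_{2k})\tag{2.1}$$
and returns $O_{ij}=f(A_{ij})$. The quadratic error and the cross-entropy error are
$$E=\frac12\sum_{i,j}(O_{ij}-t_{ij})^2,\qquad L=-\sum_{i,j}\big(t_{ij}\ln O_{ij}+(1-t_{ij})\ln(1-O_{ij})\big).\tag{2.2}$$

A *local extreme* is a local minimum or a local maximum, not necessarily strict. A *saddle point* is a stationary point that is not a local extreme. Thus every neighbourhood of a saddle point contains points with strictly smaller error and points with strictly larger error.

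### 2.1 An auxiliary theorem

We need two properties of the transfer function of the hidden units: $f'>0$, and
$$g(x)=\frac1{f'(x)}=2+e^{x}+e^{-x}$$
is strictly convex.

**Theorem 2.1** *Let $R_{00},R_{01},R_{10},R_{11}$ be real numbers with sum zero, not all zero, and put*
$$\varphi(a,b,c)=\sum_{i,j}R_{ij}\,f(a+ib+jc).\tag{2.3}$$

*(i) Every solution of $\nabla\varphi(a,b,c)=0$ has $bc=0$.*

*(ii) Among the solutions with a given value of $a$, at most two values of $b$ occur.*

**Proof** Write $s_{ij}=R_{ij}f'(a+ib+jc)$. The three components of $\nabla\varphi=0$ read
$$s_{00}+s_{01}+s_{10}+s_{11}=0,\qquad s_{10}+s_{11}=0,\qquad s_{01}+s_{11}=0 .$$
Hence $s_{ij}=(-1)^{i+j}\lambda$ with $\lambda=s_{11}$, that is,
$$R_{ij}=(-1)^{i+j}\lambda\,g(a+ib+jc).\tag{2.4}$$
Since the $R_{ij}$ are not all zero, $\lambda\ne0$.

(i) Adding the four equations (2.4) and dividing by $\lambda$ gives
$$g(a+c+b)-g(a+c)=g(a+b)-g(a).$$
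If $b\neq0$, then $x\mapsto g(x+b)-g(x)$ is strictly monotone, because $g$ is strictly convex. So in that case $c=0$.

(ii) By (2.4) we have $R_{00}\ne0$ and $g(a+b)=-(R_{10}/R_{00})\,g(a)$. A strictly convex function takes each value at most twice. ❑

## 3 Stationary points

Both errors in (2.2) have the form $F=C(A_{00},A_{01},A_{10},A_{11})$ with $C$ differentiable on $\mathbb R^4$. From now on $F$ is any function of this form. At a given point $\theta$, let
$$R_{ij}=\frac{\partial C}{\partial A_{ij}},$$
and let $\varphi$ be the function (2.3) with these four numbers as constant coefficients. By the chain rule, the derivatives of $F$ at $\theta$ with respect to $u$, $v_k$ and $\mathbf w_k$ are $\sum R_{ij}$, $\varphi(\mathbf w_k)$ and $v_k\nabla\varphi(\mathbf w_k)$. So $\theta$ is stationary exactly when
$$\sum_{i,j}R_{ij}=0,\qquad \varphi(\mathbf w_k)=0,\qquad v_k\nabla\varphi(\mathbf w_k)=0\qquad(k=1,2).\tag{3.1}$$

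As in [6], a stationary point is called *stable* if all $R_{ij}$ are zero, and *unstable* otherwise. For the two errors in (2.2) we have
$$R_{ij}=(O_{ij}-t_{ij})f'(A_{ij})\quad\text{for }E,\qquad R_{ij}=O_{ij}-t_{ij}\quad\text{for }L.$$
For these errors a stable stationary point therefore has $O_{ij}=t_{ij}$ for all patterns. Each term of $E$ and of $L$ then takes its least value, so the point is an absolute minimum, and $E=0$ there.

For the unstable points we use the following observation.

**Theorem 3.1** *Let $\theta$ be a local extreme of $F$. Every point that is sufficiently close to $\theta$ and has the same values $A_{ij}$ satisfies (3.1), with the same function $\varphi$.*

**Proof** Take an open ball around $\theta$ on which $F(\theta)$ is the least or the greatest value of $F$. A point of this ball with the same $A_{ij}$ has the same value of $F$. So it is a local extreme too, and hence stationary. The $R_{ij}$ depend only on the four values $A_{ij}$, so $\varphi$ is unchanged. ❑

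## 4 Unstable stationary points with finite weights

At an unstable stationary point the $R_{ij}$ have sum zero and are not all zero. So theorem 2.1 applies to the corresponding function $\varphi$.

### 4.1 Points with $v_1=0$ or $v_2=0$

**Theorem 4.1** *An unstable stationary point with $v_1=0$ or $v_2=0$ is a saddle point.*

**Proof** Suppose that the point is a local extreme and that $v_k=0$. Changing $\mathbf w_k$ does not affect the $A_{ij}$. By theorem 3.1 and the second equation of (3.1), $\varphi$ vanishes on an open ball around $\mathbf w_k$. Then $\nabla\varphi$ vanishes on this ball as well. But the ball contains points $(a,b,c)$ with $bc\ne0$, contrary to theorem 2.1(i). ❑

### 4.2 Points with $v_1\neq0$ and $v_2\neq0$

**Theorem 4.2** *An unstable stationary point with $v_1\ne0$ and $v_2\ne0$ is a saddle point.*

**Proof** Suppose that the point, $\theta$, is a local extreme. If one of the four input weights is nonzero, we number the inputs and the hidden units so that $w_{11}\ne0$. This at most permutes the arguments of $C$.

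The biases $w_{01}$ and $w_{02}$ will be kept fixed. The functions
$$d_k(x)=f(w_{0k}+x)-f(w_{0k})$$
are continuous and strictly increasing, with $d_k(0)=0$. If $w_{2k}=0$, then the contribution of hidden unit $k$ to $A_{ij}$ is
$$v_kf(w_{0k})+i\,v_k\,d_k(w_{1k}).\tag{4.1}$$
We replace $w_{11}$ by an arbitrary nearby number $x$ and compensate with other weights.

*Case I: $w_{11}\neq0$.* By (3.1) we have $\nabla\varphi(\mathbf w_1)=0$, so $w_{21}=0$ by theorem 2.1(i). Replace $v_1$ and $u$ by
$$\tilde v_1=v_1\,\frac{d_1(w_{11})}{d_1(x)},\qquad \tilde u=u+(v_1-\tilde v_1)\,f(w_{01}).$$
Then $\tilde v_1d_1(x)=v_1d_1(w_{11})$ and $\tilde u+\tilde v_1f(w_{01})=u+v_1f(w_{01})$. By (4.1) the $A_{ij}$ are unchanged.

*Case II: all four input weights are zero.* Replace $w_{12}$ by
$$\tilde w_{12}=d_2^{-1}\!\Big(-\frac{v_1}{v_2}\,d_1(x)\Big).$$
Then $v_1d_1(x)+v_2d_2(\tilde w_{12})=0$. By (4.1) the $A_{ij}$ are again unchanged.

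In both cases the new point is defined for all $x$ near $w_{11}$, depends continuously on $x$, and equals $\theta$ for $x=w_{11}$. Its weight from the first hidden unit to the output is nonzero. Theorem 3.1 and the last equation of (3.1) therefore give
$$\nabla\varphi(w_{01},x,0)=0$$
for all $x$ in an open interval around $w_{11}$. Theorem 2.1(ii) allows at most two such values of $x$, a contradiction. ❑

Theorems 4.1 and 4.2 cover all unstable stationary points, and the stable ones were treated in section 3. This proves the theorem of [6]:

**Conclusion 4.1** *For the 2-2-1 XOR network with error $E$ or $L$, every stationary point with finite weights is either a saddle point or an absolute minimum at which all four outputs equal the desired outputs (so that $E=0$).*

## 5 Conclusions

The absence of non-absolute local minima for finite weights comes from a conflict between two facts. Once the four outputs (not all correct) and the bias of a hidden unit are fixed, a local extreme leaves at most two possible values for an input weight of that unit. Yet at a stationary point with such outputs, some input weight can be varied continuously while the outputs and the hidden biases stay fixed.

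Theorems 2.1, 3.1, 4.1 and 4.2 use neither the desired outputs nor the formula for $f$. So they prove somewhat more. *For the four inputs in $\{0,1\}^2$, all $R_{ij}$ vanish at every local extreme with finite weights, provided that $C$ is differentiable and the hidden transfer function is differentiable with $f'>0$ and $1/f'$ strictly convex.* This covers $\tanh x$, $\arctan x$ and $\ln(1+e^x)$, for which $1/f'$ equals $\cosh^2x$, $1+x^2$ and $1+e^{-x}$. The statement remains true with more than two hidden units: fix the weights of the additional units and absorb their contribution into $C$.

Some restriction on the inputs is necessary, since Swirszcz, Czarnecki and Pascanu [7] give ten patterns for which the sigmoid 2-2-1 network has a local minimum that is not absolute. Our argument does not produce the list of saddle points and their error values that is obtained along the way in [6], and it makes no claim about infinite weights.
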